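# The Worst-Case Cost of Universal Quantization at Low Bit-Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal quantization comes within 0.754 bits per coefficient of the rate-distortion function of any source under mean squared error. This guarantee says little when the optimal rate $r$ is a small fraction of a bit. We determine what replaces it when the decoder and a joint entropy model are matched to the source. With a randomized step size, universal quantization reaches the same distortion with at most $r+2.2\,r^{1/3}$ nats per coefficient. In high dimensions, the exponent $1/3$ cannot be improved by any linear transform of bounded overcompleteness followed by scalar quantizers, even if both are fitted to the source. This includes soft rounding and hard quantization. For quantizers of fixed dimension $b$, the worst-case rate has order $\max\{(r/b)^{1/3},\sqrt r\}$. Finally, among all encoders which do not depend on the source, the best worst-case rate is $(\frac12+o(1))\sqrt r$, where first the dimension tends to infinity and then $r$ tends to zero.

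## 1 Introduction

Learned image codecs are commonly trained with additive uniform noise in place of rounding [3]. Agustsson and Theis [1] observed that universal quantization [20] realizes this noise exactly, so that the trained model can be deployed unchanged. In their experiments with a linear encoder, however, the noise channel performed worse than rounding. They recovered the loss with soft rounding, and suggested lattices and random step sizes as further generalizations.

We ask how much such modifications can achieve. Classical theory suggests that little is left to gain, since universal quantization without any transform loses at most 0.754 bits per coefficient [17, 20]. But a color image coded at 0.1 bits per pixel receives about 0.03 bits per coefficient. At such rates the classical bound does not say whether the loss is negligible or dominant.

Suppose the rate-distortion function of a source is at most $r$ nats per coefficient at mean squared error $d$. The table gives the rate needed to reach the same error $d$ in the worst case over such sources, for small $r$ and large dimension. Decoders and entropy models are unrestricted, and linear transforms have bounded overcompleteness.

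| Encoder | Worst-case rate | Reference |
|---|---|---|
| Linear transform and scalar quantizers, fitted to the source | $\Theta(r^{1/3})$ | Theorems 1, 2 |
| Linear transform and $b$-dimensional quantizers, fitted to the source | $\Theta(\max\{(r/b)^{1/3},\sqrt r\})$ | Theorems 1, 2 |
| Arbitrary, but independent of the source | $(\frac12+o(1))\sqrt r$ | Theorems 1, 3 |
| Arbitrary and fitted to the source | $r$ | [11] |

In Section 3, we attain the first three rows with additive noise channels whose noise level is random. In Section 4.1, we construct a Gaussian mixture on which learning the transform and the quantizers gains at most a constant factor over these guarantees. In Section 4.2, we show that Gaussian noise with a uniformly distributed signal-to-noise ratio is asymptotically optimal among source-independent encoders, including the constant.

## 2 Related work

Ziv [20] compared dithered scalar quantization with the best vector quantizer. Zamir and Feder [17] bounded its excess over the rate-distortion function by the capacity of a power-constrained uniform noise channel, which Zhang [19] recently determined. Related bounds hold with linear pre- and post-filters [18] and for rejection-sampled quantizers [12]. To our knowledge, none of the earlier bounds valid for all sources vanishes with the rate. Lemma 1 below uses the decomposition of Zamir and Feder. The improvement comes from using much more noise than the target distortion and removing it with a nonlinear decoder, for which we rely on an oracle inequality of Dai et al. [5].

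For particular sources, much more is known. Scalar quantization of a Gaussian is asymptotically efficient at low rates [13]. Effros et al. [6] showed that the Karhunen–Loève transform can be a poor choice of linear transform. Wagner and Ballé [16] proved a large high-rate gap for codes based on it, but found that a linear encoder with a nonlinear decoder suffices for their source. Theorem 2 instead holds against all linear encoders of bounded overcompleteness and all decoders. It also covers lattice quantizers, which Lei et al. [10] have used in learned compression.

Several ideas in our proofs are borrowed. The block quantizer is the Poisson functional representation of Li and El Gamal [11] with a flat proposal. The relation between noise and surface area behind Lemma 3 is familiar from semigroup proofs of isoperimetry [9]. The greedy conditioning in Appendix C resembles correlation rounding [14]. Appendix D hides a random codebook from the quantizer, as in oblivious relaying [15], and uses hypercontractivity in the manner of Ahlswede and Gács [2].

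## 3 Encoding without knowing the source

A *source* is a random vector $X\in\mathbb R^D$ with finite second moment. Information is measured in nats. We write $X\in\mathcal S_D(r,d)$ if there is a random vector $Y$ with
$$I[X,Y]\le rD,\qquad \mathbb E|X-Y|^2\le dD. \tag{1}$$
No stationarity or independence is assumed.

An *encoder* computes a countably valued message $K=f(X,U)$, where $U$ is shared randomness independent of $(X,Y)$. Its rate and distortion are
$$R=\tfrac1D H[K\mid U],\qquad \mathrm{MSE}=\tfrac1D\,\mathbb E\big|X-\mathbb E[X\mid K,U]\big|^2 .$$
Private randomness can be made part of $U$ without increasing either quantity. Define
$$\psi_b(r)=\max\{(r/b)^{1/3},\ \sqrt r\}.$$

**Theorem 1.** *Let $0<r\le1$ and $d>0$. There are encoders depending only on $D,r,d$ and the block size which achieve $\mathrm{MSE}\le d$ on every source in $\mathcal S_D(r,d)$, at the following rates.*

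*(a) Scalar universal quantization of $X$, with a shared step size drawn from two values, achieves $R\le r+2.2\,r^{1/3}$.*

*(b) If $b$ divides $D$, separately quantizing blocks of $b$ coordinates achieves $R\le r+26\,\psi_b(r)$.*

*(c) Quantizing all coordinates as one block achieves $R\le\frac12\sqrt r+2r+\sqrt{6/D}$.*

The constants in (a) and (b) are not optimized. As stated, (a) improves on 0.754 bits for $r<0.013$. The rest of this section proves the theorem.

### 3.1 Two noise channels

Fix $\sigma>0$. Both of our quantizers use a shared random set of points $z_k$ with offsets $t_k$. They map $x$ to the index $K(x)$ which minimizes
$$\ell_k(x)=\frac{|x-z_k|^2}{2\sigma^2}+t_k .$$

**Universal quantization.** Here $x\in\mathbb R$, $t_k=0$ and $z_k=\Delta(k+U)$, where $\Delta=\sqrt{12}\,\sigma$ and $U$ is uniform on $[-\frac12,\frac12)$. The noise $z_{K(x)}-x$ is uniform with mean zero and variance $\sigma^2$.

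**Poisson quantization.** Here $x\in\mathbb R^b$ and the pairs $(z_k,t_k)$ form a Poisson process with intensity $e^t\,dz\,dt$. The pairs $(z_k-x,\ell_k(x))$ then have intensity $e^{-|n|^2/2\sigma^2}e^{\ell}\,dn\,d\ell$. Hence the noise is $\mathcal N(0,\sigma^2I)$. Up to a common factor, the values $e^{\ell_k(x)}$ are the arrival times $T_1<T_2<\cdots$ of a unit-rate Poisson process.

In both cases the distribution of the collection $\{\ell_k(x)\}$ does not depend on $x$. We apply independent quantizers to the coordinates or blocks of $X$. The decoder thus learns $X+N$, where $N$ is independent of $X$ and has independent coordinates. We parametrize the noise level by $s=d/\sigma^2$.

### 3.2 Bounding the rate

**Lemma 1.** *For $X\in\mathcal S_D(r,d)$, universal quantization has rate at most $r+\frac\pi6\sqrt s$. Poisson quantization has rate at most $r+\frac s2+\sqrt{2s/b}$.*

*Proof.* Data processing gives $H[K\mid U]\le I[X,Y]+H[K\mid Y,U]$. We bound the last term by a cross-entropy. For a block in which $X$ and $Y$ take values $x$ and $y$, use the model $q(k)\propto e^{-\beta\ell_k(y)}$. Then
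$$-\ln q(K(x))=\beta\big(\ell_{K(x)}(y)-\min_k\ell_k(y)\big)+\ln\sum_j e^{-\beta(\ell_j(y)-\min_k\ell_k(y))}.$$
We have $\mathbb E\min_k\ell_k(y)=\mathbb E\,\ell_{K(x)}(x)$, and the noise has mean zero. So the first term has mean $\beta|x-y|^2/2\sigma^2$. The mean $\Psi(\beta)$ of the second term does not depend on $y$. Therefore
$$R\le r+\beta s/2+\Psi(\beta)/b .$$

For Poisson quantization and $\beta>1$,
$$\Psi(\beta)\le\mathbb E\sum_{j\ge2}(T_1/T_j)^\beta=\frac{\mathbb E\,T_1}{\beta-1}=\frac1{\beta-1}.$$

For universal quantization, $b=1$. With $u$ uniform on $[-\frac12,\frac12]$, the sum inside the logarithm is
$$\sum_{j\in\mathbb Z}e^{-6\beta(j^2-2ju)}\le\prod_{i\ge1}\big(1+e^{-12\beta(i-\frac12-u)}\big)\big(1+e^{-12\beta(i-\frac12+u)}\big),$$
because each term on the left occurs in the expansion of the product. Hence
$$\Psi(\beta)\le2\int_0^\infty\ln(1+e^{-12\beta t})\,dt=\frac{\pi^2}{72\beta}.$$
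Minimizing over $\beta$ gives both claims. ∎

### 3.3 Removing the noise

A source with a small rate-distortion function is easy to denoise.

**Lemma 2.** *For $X\in\mathcal S_D(r,d)$, both quantizers satisfy $\mathrm{MSE}\le d\,\min\{1+4r/s,\ 1/s\}$.*

*Proof.* The second bound is attained by the reconstruction $X+N$.

For the first we use Theorem 3.1 of Dai et al. [5], with $\nu=\frac12$ and the Kullback–Leibler penalty. It implies the following. Let $N$ have independent coordinates with $\mathbb Ee^{tN_i}\le e^{\sigma^2t^2/2}$ for all $t$. For any finitely many points $y_j$ and any prior $q$ on them, there is an estimator $g$ such that
$$\mathbb E|x-g(x+N)|^2\le\sum_j w_j|x-y_j|^2+4\sigma^2D_{\rm KL}[w\,\|\,q]$$
for every $x$ and every distribution $w$.

Both of our noises satisfy the assumption. If $Y$ takes finitely many values, let $q$ be its distribution and $w$ its conditional distribution given $X=x$. Averaging over $x$ gives $\mathrm{MSE}\le d+4\sigma^2r$. A general $Y$ is an $L^2$ limit of finitely valued functions of $Y$, and these carry no more information about $X$. ∎

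### 3.4 Randomizing the step size

We now make $s$ part of the shared randomness. For universal quantization this is a uniform scale mixture as in [1, Appendix C].

For (a) and (b), let $s=s_1$ with probability $1-w$ and $s=3$ with probability $w$, where $w/(1-w)=6r/s_1$. By Lemma 2,
$$\mathrm{MSE}/d\le(1-w)(1+4r/s_1)+w/3=1 .$$
For (a), choose $s_1=(12\sqrt3\,r)^{2/3}$. Lemma 1 gives
$$R-r\le\frac\pi6\Big(\sqrt{s_1}+\frac{6\sqrt3\,r}{s_1}\Big)=\frac\pi4(12\sqrt3\,r)^{1/3}<2.2\,r^{1/3}.$$
For (b), write $\psi=\psi_b(r)$ and choose $s_1=r/\psi$. Then $s_1\le\psi$ and $\sqrt{s_1/b}\le\psi$, so
$$R-r\le\frac{s_1}2+\sqrt{\frac{2s_1}b}+\frac{6r}{s_1}\Big(\frac32+\sqrt6\Big)\le26\,\psi .$$

For (c), use Poisson quantization with $b=D$ and let $s$ be uniform on $(0,a)$, where $a=2\sqrt r+4r$. Let $i(s)=\frac1DI[X,X+N]$. Then
$$i(s)\le\tfrac1D\big(I[X,Y]+I[X,X+N\mid Y]\big)\le r+\tfrac12\ln(1+s).$$
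The I-MMSE identity [8] states that the least mean squared error per coordinate given $X+N$ equals $2d\,i'(s)$. Averaging over $s$,
$$\mathrm{MSE}\le\frac{2d\,i(a)}a\le d\,\frac{2r+\ln(1+a)}a\le d,$$
where we used $a-\ln(1+a)\ge a^2/(2+2a)\ge2r$. By Lemma 1 and Jensen's inequality, $R\le r+a/4+\sqrt{a/D}$. Since $a\le6$, this completes the proof of Theorem 1. ∎

## 4 Limits of more flexible encoders

### 4.1 Learned linear transforms

We call an encoder a *$(b,\kappa)$-transform code* if, for every value of $U$, it has the form
$$K=\big(\varphi_1(A_1X),\dots,\varphi_m(A_mX)\big),\qquad A_i\in\mathbb R^{b\times D},\quad mb\le\kappa D .$$
The $\varphi_i$ are arbitrary measurable maps with countable range, and their cells need not be connected. The matrices and quantizers may depend on $U$ and on the distribution of $X$. No orthogonality or conditioning is assumed.

The linear model of [1] is a $(1,1)$-transform code, whether it is used with rounding, universal quantization or soft rounding. The encoders of Theorem 1(a) and (b) are transform codes with $\kappa=1$.

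**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $b,\kappa\ge1$, $0<r\le1$, $d>0$ and $D\ge D_0(b,\kappa,r)$, there is a source in $\mathcal S_D(r,d)$ on which every $(b,\kappa)$-transform code with $\mathrm{MSE}\le d$ has rate $R\ge c\,\psi_b(r)/\kappa$.*

The source is
$$X=W+B\xi+\varepsilon G,\qquad W=D\cdot VT, \tag{2}$$
where $B,\xi,G,V,T$ are independent and $n=\lceil\sqrt D\rceil$:

- $B$ is Bernoulli with mean $p$, $\xi$ is uniform on $\{\pm1\}^D$, and $G$ is standard Gaussian.
- $T\in\mathbb R^n$ has density proportional to $e^{-|t|}$.
- $V\in\{\pm1\}^{D\times n}$ has independent columns. Each column consists of 4-wise independent uniform signs and has entropy at most $4\ln(2D)$.

Such columns are obtained by evaluating a random polynomial of degree at most three over a binary field with between $D$ and $2D$ elements, and keeping one bit of each value.

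Informally, $W$ is a background, $\xi$ is an occasional texture and $\varepsilon G$ is grain. The background is cheap to describe, yet it spreads almost every block of coefficients over a wide range. A transform code therefore cannot keep its decision boundaries away from inputs without texture. If it has enough boundaries to resolve the texture, the grain keeps crossing them and consumes rate.

**Proposition 1.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $0<p\le\frac12$, $0<\varepsilon\le\frac1{10}$ and $\omega=\max\{\varepsilon/\sqrt b,\ \varepsilon^2\}$. For $D\ge D_0(b,\kappa,p,\varepsilon)$, the source (2) belongs to $\mathcal S_D(p,\varepsilon^2)$, and every $(b,\kappa)$-transform code with $R\le c_0\,\omega/\kappa$ has*
$$\mathrm{MSE}\ge\varepsilon^2(1-2R)+p/4 .$$

We prove this in Appendices B and C.

*Proof of Theorem 2.* Write $\psi=\psi_b(r)$, and take $p=r/2$ and $\varepsilon^2=r/(100\psi)\le1/100$. By scaling we may assume $d=\varepsilon^2$. If $\psi=(r/b)^{1/3}$ then $\varepsilon/\sqrt b=\psi/10$, and if $\psi=\sqrt r$ then $\varepsilon^2=\psi/100$. So $\omega\ge\psi/100$. By Proposition 1, a code with $\mathrm{MSE}\le\varepsilon^2$ has either $R>c_0\psi/(100\kappa)$ or $R\ge p/(8\varepsilon^2)\ge6\psi$. ∎

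The same results determine the worst case for the loss used in training.

**Corollary 1.** *Let $0<L\le1$. If $X\in\mathcal S_D(r,d)$ and $r+\lambda d\le L$, then universal quantization with a single step size achieves $R+\lambda\,\mathrm{MSE}\le L+2L^{2/3}$. Conversely, for every $\kappa\ge1$ and all sufficiently large $D$, there are such $X,r,d,\lambda$ for which every $(1,\kappa)$-transform code has $R+\lambda\,\mathrm{MSE}\ge c_0L^{2/3}/(10\kappa)$.*

*Proof.* For the first claim use Lemmas 1 and 2 with $s=L^{4/3}$, noting that $4r\lambda d\le L^2$. For the second take $r=p=L/2$, $\varepsilon=L^{2/3}/10$, $d=\varepsilon^2$ and $\lambda=L/(2d)$. By Proposition 1, either $R>c_0\varepsilon/\kappa$ or $\lambda\,\mathrm{MSE}\ge\lambda p/4\ge6L^{2/3}$. ∎

### 4.2 Arbitrary universal encoders

We now drop all structural assumptions and require instead that one encoder serves every source. It may be nonlinear, use a lattice of full dimension, or adapt its step size to the input. The decoder and entropy model are still matched to each source.

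**Theorem 3.** *Let $0<r\le1$ and $d>0$. Suppose that for infinitely many $D$ there is a single encoder with rate at most $R$ and $\mathrm{MSE}\le d$ on every source in $\mathcal S_D(r,d)$. Then*
$$R\ge\tfrac12\sqrt r-3r^{3/4}.$$

The proof is in Appendix D. Together with Theorem 1(c), it identifies the leading constant $\frac12$.

## 5 Conclusion

At low rates, the worst-case cost of universal quantization has order $r^{1/3}$. This cost vanishes with $r$ but exceeds $r$ by an unbounded factor. For a linear encoder of bounded overcompleteness, soft rounding and learned quantizers cannot change its order. Vector quantizers can, but the order stops improving at dimension $b\approx r^{-1/2}$.

These are worst-case statements in high dimensions, so they are compatible with the gains from soft rounding observed on images [1]. Our lower bounds do not apply to a nonlinear encoder fitted to the source, such as a hyperprior model. Our upper bounds make no claim about the computational cost of decoding or entropy coding. We leave open the sharp constant in front of $r^{1/3}$ and the true dependence on $\kappa$.

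## Broader impact

This work is theoretical. It may help to assess designs which move computation from a weak sender to a powerful receiver, by quantifying what a better decoder alone can guarantee.

## Appendix A: Notation and standard inequalities

The letter $C$ denotes an absolute constant which may change between occurrences. The Euclidean norm is $|\cdot|$. For a nonnegative function $f$ of a standard Gaussian vector, $\mathrm{Ent}[f]=\mathbb E[f\ln f]-\mathbb Ef\,\ln\mathbb Ef$. We use the following facts [4, 7].

**Means and divergence.** If $P$ is standard Gaussian or uniform on $\{\pm1\}^D$, then every distribution $P'$ satisfies
$$|\mathbb E_{P'}Z|^2\le2D_{\rm KL}[P'\,\|\,P]. \tag{3}$$
In particular, $|\mathbb E[Z\mid Z\in A]|^2\le2\ln(1/P(A))$.

**Logarithmic Sobolev inequality.** $\mathrm{Ent}[f]\le\frac12\mathbb E[|\nabla f|^2/f]$.

**Tensorization.** $\mathrm{Ent}[f]\le\sum_j\mathbb E\,\mathrm{Ent}_j[f]$, where $\mathrm{Ent}_j$ acts on the $j$th coordinate alone.

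**Hypercontractivity.** If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then for $\theta>0$,
$$\mathbb E\big[P(Z'\in A\mid Z)^{1+\theta}\big]\le P(Z'\in A)^{(1+\theta)/(1+\rho^2\theta)}. \tag{4}$$

## Appendix B: Entropy of a quantizer across scales

Here and in Appendix C, $D\ge b$ is large. Call a random vector $S\in\mathbb R^b$ *flat* if it has a density $\pi$ with
$$\pi(w+z)\le e^{|z|/D}\pi(w)\quad\text{for all }w,z .$$
If $Z$ is independent of $S$ and $\mathbb Ee^{|Z|/D}\le2$, then flatness and Jensen's inequality give
$$\tfrac12\,\pi\le\text{density of }S+Z\le2\pi. \tag{5}$$
Every shift to which we apply (5) is a centered Gaussian vector with covariance at most $CI$, possibly plus a vector of norm at most $\sqrt D$. The condition therefore holds for large $D$.

**Lemma 3.** *Let $S$ be flat and let $\varphi$ be a measurable map from $\mathbb R^b$ to a countable set. Let $A_l$ be finitely many $b\times D$ matrices of operator norm at most 1, and let $G_l$ be standard Gaussian vectors, independent of each other and of $S$. If $\sigma_l\ge\varepsilon>0$ and $\sum_l\sigma_l\le256$, then*
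$$H\Big[\varphi\Big(S+\sum_l\sigma_lA_lG_l\Big)\,\Big|\,S\Big]\le C\sum_l\min\Big\{\frac{\sigma_l^2}{\varepsilon^2},\frac{\sqrt b\,\sigma_l}\varepsilon\Big\}\,H[\varphi(S+\varepsilon A_lG_l)\mid S].$$

*Proof.* **Reduction to one term.** Let $K$ be the value of $\varphi$ on the left. By independence,
$$H[K\mid S]=\sum_lI[K,G_l\mid S,G_{<l}]\le\sum_lH[K\mid S,(G_j)_{j\ne l}].$$
By (5), the $l$th term is at most $2H[\varphi(S+\sigma_lA_lG_l)\mid S]$. So it suffices to treat one term, and we drop its index. Replace $AG$ by $QZ$, where $Q=(AA^\top)^{1/2}$ and $Z\in\mathbb R^b$ is standard Gaussian.

**Gradients.** Define
$$p_k(w)=P\big(\varphi(w+\varepsilon QZ)=k\big),\qquad v_k(w)=\mathbb E\big[Z\,\mathbf 1\{\varphi(w+\varepsilon QZ)=k\}\big].$$
Let $h(w)=-\sum_kp_k(w)\ln p_k(w)$ and $F=\mathbb Eh(S)$, which is the entropy on the right of the lemma.

By (3), $|v_k|\le p_k\sqrt{2\ln(1/p_k)}$. If $p_k\le\frac12$, this is at most $2p_k\ln(1/p_k)$. At most one index has $p_k>\frac12$, and its $v_k$ is minus the sum of the others. Hence
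$$\sum_k|v_k|^2/p_k\le2h,\qquad\sum_k|v_k|\le4h. \tag{6}$$

Put $\tau=\sqrt{\sigma^2-\varepsilon^2}$ and $f_{k,w}(z)=p_k(w+\tau Qz)$. Differentiating the Gaussian density shows that $\nabla f_{k,w}(z)=\frac\tau\varepsilon v_k(w+\tau Qz)$. Splitting $\sigma Z$ into independent parts of scales $\tau$ and $\varepsilon$ gives
$$H[\varphi(w+\sigma QZ)]=\mathbb Eh(w+\tau QZ)+\sum_k\mathrm{Ent}[f_{k,w}]. \tag{7}$$
We average over $w\sim\pi$. By (5), the first term contributes at most $2F$. This suffices because the minimum in the lemma is at least 1. We bound the second term in two ways.

**Quadratic bound.** By the logarithmic Sobolev inequality, (6) and (5), it contributes at most $2(\sigma^2/\varepsilon^2)F$.

**Linear bound.** Let $\chi(t)$ be the entropy of the bit $\mathbf 1\{Z_1>t\}$. Every smooth $f:\mathbb R\to[0,1]$ satisfies
$$\mathrm{Ent}[f]\le\int_0^1\mathrm{Ent}[\mathbf 1\{f>u\}]\,du\le\int_0^1\sum_{t:f(t)=u}\chi(t)\,du=\int|f'(t)|\,\chi(t)\,dt .$$
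The first step holds because $\mathrm{Ent}$ is convex and positively homogeneous. For the second, $\mathrm{Ent}[\mathbf 1\{f>u\}]$ is at most the entropy of the bit $\mathbf 1\{f(Z_1)>u\}$. When the sum is finite, this bit is almost surely determined by the bits $\mathbf 1\{Z_1>t\}$ with $f(t)=u$. The last step is the coarea formula.

Let $\nu_j$ be the standard Gaussian measure on $\mathbb R^b$ with its $j$th factor replaced by $\chi(t)\,dt$. Since $\chi$ has Gaussian tails, $\int e^{\sigma|z|/D}d\nu_j(z)\le C$. Tensorization and flatness give
$$\int\pi(w)\sum_k\mathrm{Ent}[f_{k,w}]\,dw\le\frac\sigma\varepsilon\sum_{k,j}\iint\pi(w)\,|v_{k,j}(w+\tau Qz)|\,dw\,d\nu_j(z)\le\frac{C\sigma}\varepsilon\,\mathbb E\sum_{k,j}|v_{k,j}(S)| .$$
By Cauchy–Schwarz in $j$ and (6), this is at most $C\sqrt b\,(\sigma/\varepsilon)F$. ∎

## Appendix C: Proof of Proposition 1

**The source has low rate.** Let $P_V$ be the projection onto the column space of $V$ and let $G'$ be an independent standard Gaussian vector. Set
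$$Y=P_V(X+\varepsilon G')+(I-P_V)B\xi .$$
Then $X-Y=\varepsilon(I-P_V)G-\varepsilon P_VG'$, so $\mathbb E|X-Y|^2=\varepsilon^2D$. Since $\mathbb E|X|^2$ is polynomial in $D$,
$$I[X,Y]\le H[V]+H[B\xi]+\tfrac n2\ln\big(1+\mathbb E|X|^2/\varepsilon^2\big)\le pD\ln2+o(D).$$
This is at most $pD$ for large $D$.

**Most blocks are flat.** By changing $\varphi_i$, and enlarging the row space if necessary, we may assume that each $A_i$ has orthonormal rows. Call block $i$ *good* if $A_iVV^\top A_i^\top\succeq I$, and *bad* otherwise.

For a column $v$ of $V$, 4-wise independence gives $\mathbb E[A_ivv^\top A_i^\top]=I$ and $\mathbb E|A_iv|^4\le3b^2$. Hence
$$\mathbb E\|A_iVV^\top A_i^\top-nI\|_F^2\le3nb^2,$$
and a block is bad with probability at most $12b^2/n$. As $U$ is independent of $V$, the number $m_0$ of bad blocks satisfies
$$\mathbb E[b\,m_0]\le12\kappa b^2D/n=o(D). \tag{8}$$
For a good block, a shift of $A_iW$ by $z$ is produced by a shift of $T$ of norm at most $|z|/D$. So $A_iW$ is flat given $U$ and $V$.

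Now fix $U$ and $V$. Let $K^0$ and $K^1$ be the messages for the inputs $X^0=W+\varepsilon G$ and $X^1=W+\xi+\varepsilon G$. Put
$$H_0=H[K^0\mid W],\qquad I_1=I[\xi,K^1\mid W].$$
We will show that
$$I_1\le\frac D{10}+2b\,m_0\ln\frac2\varepsilon+2\ln2+\frac{C\kappa H_0}\omega. \tag{9}$$
We may assume $H_0<\infty$. The plan is to construct a noisy copy of $X^1$ which reveals little about $\xi$ but predicts $K^1$ well.

**Ordering the blocks.** Let $L_0$ be the sum of the row spaces of the bad blocks. We define increasing subspaces $L_j$ and write $\Pi_j$ for the projection onto $L_j^\perp$. For $j\ge1$, let
$$g_j=\max_{i\text{ good}}H[K^0_i\mid W,(I-\Pi_{j-1})G].$$
Let $i_j$ attain the maximum, and let $L_j$ be the sum of $L_{j-1}$ and the row space of $A_{i_j}$. If no block is good, put $g_j=0$ and $L_j=L_0$.

The sequence $g_j$ is nonincreasing. The values $K^0_{i_1},\dots,K^0_{i_{j-1}}$ are functions of $W$ and $(I-\Pi_{j-1})G$. The chain rule therefore gives $\sum_jg_j\le H_0$, and so
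$$\sum_{l\ge0}2^lg_{2^l}\le2H_0. \tag{10}$$

**The noisy copy.** Let $\sigma_l=2^l\cdot64b/D$. With fresh standard Gaussian vectors $G_l$, define
$$N=\sum_{l\ge0:\ \varepsilon\le\sigma_l\le128}\sigma_l\,\Pi_{2^l-1}G_l,\qquad Z=X^1+N .$$
The $\sigma_l$ in this sum add up to at most 256. The event $\mathcal E=\{|N|\le D\}$ thus has probability at least $\frac12$, and it is independent of $(W,\xi,G)$. Since $N\perp L_0$, the message $K^1_i$ of every bad block is a function of $Z$. Hence
$$I_1\le I[\xi,Z\mid W,\mathcal E]+\sum_{i\text{ good}}H[K_i^1\mid A_iZ,\mathcal E]. \tag{11}$$

**The copy reveals little.** Choose an orthonormal basis $e_1,e_2,\dots$ of $L_0^\perp$ in which each $L_j\cap L_0^\perp$ is spanned by an initial segment. Then $e_u\perp L_j$ whenever $u>bj$. Complete it with a basis of $L_0$. In this basis, $\varepsilon G+N$ has independent coordinates.

Given $u$, take the largest $l\ge0$ with $b(2^l-1)<u$. Then $32u/D\le\sigma_l\le128$. Either $\sigma_l<\varepsilon$, or level $l$ occurs in $N$ and acts on $e_u$. In both cases the variance of $\varepsilon G+N$ along $e_u$ is at least $(32u/D)^2$. As $\xi$ has identity covariance,
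$$I[\xi,Z\mid W]\le\frac{b\,m_0}2\ln(1+\varepsilon^{-2})+\frac12\int_0^\infty\ln\Big(1+\frac{D^2}{32^2u^2}\Big)du\le b\,m_0\ln\frac2\varepsilon+\frac D{20}.$$
Moreover, $I[\xi,Z\mid W,\mathcal E]\le2\,(I[\xi,Z\mid W]+\ln2)$. This accounts for the first three terms of (9).

**The copy predicts the message.** Fix a good block $i$ and let $\pi$ be the density of $A_iW$. By (5), $A_iX^1$ has density at most $2\pi$. On $\mathcal E$ we have $\pi(z-A_iN)\le e\,\pi(z)$. So the distribution of $(A_iZ,N)$ given $\mathcal E$ is at most $4e$ times the distribution of $(A_iW,N)$.

Now code $K^1_i=\varphi_i(A_iZ-A_iN)$ with the model $q(k\mid z)=P(\varphi_i(z-A_iN)=k)$. Since $-\ln q\ge0$, the comparison of distributions gives
$$H[K^1_i\mid A_iZ,\mathcal E]\le4e\,H[\varphi_i(A_iW-A_iN)\mid A_iW].$$
The noise $N$ is symmetric, so Lemma 3 applies with the matrices $A_i\Pi_{2^l-1}$. By (5),
$$H[\varphi_i(A_iW+\varepsilon A_i\Pi_{2^l-1}G)\mid A_iW]\le2H[K^0_i\mid W,(I-\Pi_{2^l-1})G]\le2g_{2^l}.$$
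For $\sigma_l\le128$, the minimum in Lemma 3 is at most $128\,\sigma_l/\omega$. Using (10),
$$H[K^1_i\mid A_iZ,\mathcal E]\le\frac C\omega\sum_l\sigma_lg_{2^l}\le\frac{CbH_0}{\omega D}.$$
There are at most $\kappa D/b$ blocks. Summing in (11) proves (9).

**Distortion.** We now average over $U$ and $V$. Conditioning reduces entropy, so $(1-p)\,\mathbb EH_0\le RD$. Suppose $R\le c_0\omega/\kappa$ for a small enough absolute constant $c_0$. Then (8) and (9) give $\mathbb EI_1\le D/4$ for large $D$.

Reveal $V$, $W$ and $B$ to the decoder, which can only reduce its error. If $B=0$, then by (3) its expected squared error is at least $\varepsilon^2(D-2\mathbb EH_0)$. If $B=1$, then by (3) every estimate of $\xi$ has expected squared error at least $D-2\mathbb EI_1\ge D/2$. By the triangle inequality in $L^2$, every estimate of $X^1$ then has error at least $(2^{-1/2}-\varepsilon)^2D\ge D/3$. Altogether,
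$$\mathrm{MSE}\ge(1-p)\varepsilon^2-2\varepsilon^2R+p/3\ge\varepsilon^2(1-2R)+p/4 .\qquad∎$$

## Appendix D: Proof of Theorem 3

By scaling, let $d=1$. All limits are taken along the given dimensions, and $f$ denotes the encoder.

**A random source.** Fix $\delta\in(0,1]$ and let $M=\lfloor e^{rD}\rfloor$. Independently draw $\mu\sim\mathcal N(0,(1-\delta)I)$ and $w_1,\dots,w_M\sim\mathcal N(0,\delta I)$. Given these parameters, the source is
$$X=W+G,\qquad W=\mu+w_J,$$
with $J$ uniform and $G$ standard Gaussian. Taking $Y=W$ in (1) shows that it belongs to $\mathcal S_D(r,1)$ for every value of the parameters. From now on we also average over the parameters.

Let $p_k(w)=P(f(w+G,U)=k\mid U)$ and
$$S=-\tfrac1D\ln p_K(W).$$
Conditioning on $J$ reduces entropy, so $\mathbb ES\le R$. Since $W\sim\mathcal N(0,I)$, *the distribution of $S$ does not depend on $\delta$*. We will use different values of $\delta$ to bound different quantiles of $S$. Fix $0<t<r/\delta$.

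**Small $S$ implies a small likelihood ratio.** Let $P_k=P(K=k\mid\mu,U)$ and $\Lambda_j=p_K(\mu+w_j)/P_K$. Given $\mu$, the standardized vectors $w_J$ and $w_J+G$ have squared correlation $\rho^2=\delta/(1+\delta)$. Put $\gamma=1+\delta+\delta\theta$, so that $(1+\theta)/(1+\rho^2\theta)=1+\theta/\gamma$. Applying (4) to each cell of the encoder gives
$$\mathbb E\Big[\big(p_K(W)\,P_K^{-1/\gamma}\big)^\theta\Big]=\mathbb E\sum_kp_k(W)^{1+\theta}P_k^{-\theta/\gamma}\le\mathbb E\sum_kP_k=1 .$$
By Markov's inequality, $p_K(W)\le e^{\theta D}P_K^{1/\gamma}$ with probability at least $1-e^{-\theta^2D}$. In that case
$$\tfrac1D\ln\Lambda_J\le\delta(1+\theta)S+\gamma\theta .$$
Choose $\theta,\eta>0$ with $\delta(1+\theta)t+\gamma\theta\le r-2\eta$, and let $\Lambda=e^{(r-2\eta)D}$. Then
$$P(S\le t)\le P(\Lambda_J\le\Lambda)+o(1).$$

**A small likelihood ratio leaves $J$ uncertain.** Let $\mathcal F$ consist of the parameters, $U$ and $K$. The posterior probability of $j$ given $\mathcal F$ is $\Lambda_j/\sum_i\Lambda_i$. Draw $J'$ from this posterior, independently of $(J,X)$ given $\mathcal F$.

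Condition on $(\mu,U,K,J)$. For $j\ne J$, the variables $\Lambda_j\mathbf 1\{\Lambda_j\le\Lambda\}$ are independent. By Bayes' rule they have mean $\alpha=P(\Lambda_J\le\Lambda\mid\mu,U,K)$, and their variance is at most $\Lambda\alpha$.

If $\alpha\ge e^{-\eta D}$, Chebyshev's inequality shows that their sum is at least $(M-1)\alpha/2$, except with probability $O(e^{-\eta D})$. When this holds and $\Lambda_J\le\Lambda$, the posterior probability of $J$ is $O(e^{-\eta D})$. Also, $P(\Lambda_J\le\Lambda,\ \alpha<e^{-\eta D})\le e^{-\eta D}$. Therefore
$$P(J'\ne J)\ge P(S\le t)-o(1). \tag{12}$$

**Uncertainty about $J$ causes distortion.** Let $\hat x_j=\mathbb E[X\mid\mathcal F,J=j]$. The distortion guarantee and the law of total variance give
$$D\ge\mathbb E|X-\hat x_J|^2+\tfrac12\mathbb E|\hat x_J-\hat x_{J'}|^2. \tag{13}$$
By (3), the first term is at least $D(1-2\mathbb ES)\ge D(1-2R)$.

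For the second term, let $v=w_J-w_{J'}$. The indices $J,J'$ are exchangeable given $\mathcal F$, and $\mathbb E[X\mid\mathcal F,J,J']=\hat x_J$. Hence
$$\mathbb E\langle\hat x_J-\hat x_{J'},v\rangle=2\,\mathbb E\langle w_J+G,v\rangle=\mathbb E|v|^2-2\,\mathbb E\langle G,w_{J'}\rangle .$$
Using $\frac12|a|^2\ge\langle a,v\rangle-\frac12|v|^2$, we obtain
$$\tfrac12\mathbb E|\hat x_J-\hat x_{J'}|^2\ge\mathbb E\big[(|w_J|^2-\langle w_J,w_{J'}\rangle)\mathbf 1\{J'\ne J\}\big]-2\,\mathbb E\langle G,w_{J'}\rangle. \tag{14}$$

The expected maximum of $M$ centered Gaussians of variance at most $\sigma^2$ is at most $\sigma\sqrt{2\ln M}$. Conditioning on $G$, and then on $(J,w_J)$, gives
$$\mathbb E\max_j\langle G,w_j\rangle\le\sqrt{2r\delta}\,D,\qquad\mathbb E\max\Big\{0,\max_{j\ne J}\langle w_J,w_j\rangle\Big\}\le\delta\sqrt{2r}\,D .$$
Finally, $\mathbb E\big||w_J|^2-\delta D\big|=o(D)$. Substituting these bounds and (12) into (14) and then (13),
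$$\limsup_D P(S\le t)\le\frac{2R}\delta+\sqrt{2r}+\sqrt{8r/\delta}.$$

**Integrating over $t$.** For each $t\in[r,\sqrt r]$, let $\delta$ increase to $r/t$. This gives
$$\limsup_D P(S\le t)\le2Rt/r+5r^{1/4}.$$
By Fatou's lemma,
$$R\ge\liminf_D\mathbb ES\ge\int_r^{\sqrt r}\Big(1-\frac{2Rt}r-5r^{1/4}\Big)dt\ge\sqrt r-R-6r^{3/4}.$$
Rearranging proves the theorem. ∎
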